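# Multi-Rate Control of Vector Plants over Parallel Gaussian Channels: The Cost of Operating near Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear-quadratic Gaussian (LQG) control of a vector plant when several Gaussian channel uses, with arbitrary gains, are available per sample. The plant is stabilizable and has no eigenvalue on the unit circle, and its disturbance covariance and state penalty are positive definite. The observer measures the whole state, possibly in noise, knows the past controls exactly, and obeys a long-run average power constraint. When the power exceeds the stabilization threshold by $\epsilon$, rate–distortion arguments bound the cost below by order $1/\epsilon$. Let $\lambda_1$ be the growth rate of the fastest mode, and $c_1$ the capacity of the strongest subchannel at the threshold. We prove that if $\lambda_1>c_1$, the optimal cost over all causal strategies is $\epsilon^{-2\lambda_1/c_1+o(1)}$. If $\lambda_1\le c_1$, it is at most $\epsilon^{-2-o(1)}$. For equal gains and $\lambda_1<c_1$, it has order $1/\epsilon$. The converse rests on Gaussian isoperimetry, and the matching scheme is a nonlinear analog code.

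## I. Introduction

The link in a networked control system can usually be used several times between two samples of the plant. Khina, Pettersson, Kostina and Hassibi [1], [2] proposed to exploit these uses by analog joint source–channel coding (JSCC). They bounded the LQG cost from above using Shannon–Kotel'nikov maps, and from below using the rate–distortion argument of [3]. They also pointed to vector plants and multi-antenna channels as extensions. Their bounds meet for a scalar plant and one channel use, where linear coding is optimal [4].

Related work has mostly concerned stabilizability. Nonlinear schemes for parallel channels appear in [5], [6]. Han et al. [7] showed that a linear code for a scalar source does no better than the strongest subchannel alone, and noted that achievable distortions are poorly understood. Jin et al. [8] characterized, by majorization, when linear time-invariant codes keep the error bounded.

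We ask how much cost the best strategy pays as the power falls to the threshold. Let $\epsilon$ be the excess power. The lower bounds of [1]–[3] grow as $1/\epsilon$. Under the assumptions of Section II, if the fastest mode outruns the strongest subchannel, we show that
$$\text{optimal cost}=\epsilon^{-2\lambda_1/c_1+o(1)}.$$

The threshold depends on the plant only through the sum of its growth rates, but the cost near the threshold does not. With two equal-gain uses per sample, the plants $\mathrm{diag}(2,2,2)$, $\mathrm{diag}(4,2)$ and $8$ share one threshold. Their exponents are $1$, $8/3$ and $4$. If one gain is twice the other, the last exponent becomes $3$.

The reason is that a nearly capacity-achieving code has nearly Gaussian outputs. Such a code cannot settle a yes/no question faster than the strongest subchannel alone would. While the question stays open, the plant amplifies the error.

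Several tools are borrowed. The converse uses a robust form of Borell's inequality [9], whose exactly Gaussian case we prove by Eldan's stochastic method [10]. The code builds on the Schalkwijk–Kailath update [11] and on the quantile idea of posterior matching [12]. Its moment correction follows the degree argument of Bondarenko, Radchenko and Viazovska [13]. Returning channel outputs through the controls is an idea of Sahai and Mitter [14].

## II. Problem Setup

The plant and its measurements are
$$x_{t+1}=\mathsf Ax_t+\mathsf Bu_t+w_t,\qquad y_t=x_t+v_t .$$
The initial state and the white noises are independent and Gaussian, with $\mathrm{Cov}\,w_t\succ0$ and $\mathrm{Cov}\,v_t\succeq0$. The pair $(\mathsf A,\mathsf B)$ is stabilizable. No eigenvalue of $\mathsf A$ lies on the unit circle, and $d\ge1$ lie outside it, with log-moduli $\lambda_1\ge\dots\ge\lambda_d>0$. Complex eigenvalues and Jordan blocks are allowed.

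Each sample offers $K_C$ channel uses,
$$b_{t,i}=g_ia_{t,i}+\mathbf n_{t,i},\qquad g_1\ge\dots\ge g_{K_C}>0,$$
with independent standard Gaussian noises. Equal gains give the channel of [1]. Any fixed multi-antenna channel takes this form after a singular value decomposition. The power constraint is $\limsup_T\frac1T\sum_{t\le T}\mathbb E|a_t|^2\le P$.

As in [1], the observer knows its measurements and all past controls, and the controller knows the channel outputs. The cost is
$$\limsup_{T}\frac1T\,\mathbb E\Big[x_{T+1}^\top\mathsf Fx_{T+1}+\sum_{t\le T}\big(x_t^\top\mathsf Qx_t+u_t^\top\mathsf Ru_t\big)\Big],\qquad \mathsf Q\succ0,\quad \mathsf R,\mathsf F\succeq0 .$$

Choose the water level $\nu$ so that $c_i=\frac12\log^+(\nu g_i^2)$ satisfy
$$c:=\sum_ic_i=\sum_j\lambda_j .$$
Put $P_i=(\nu-g_i^{-2})_+$, $P^*=\sum P_i$, $\rho_i=e^{c_i}$ and $p_i=\rho_i^2-1=g_i^2P_i$. The $K$ subchannels with $c_i>0$ are *active*. Under the *reference law* $\mathbb P^\circ$, the outputs $b_{t,i}$ are independent $N(0,\rho_i^2)$.

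Let $\bar J(\epsilon)$ be the optimal cost at $P=P^*+\epsilon$. The plant and the gains are fixed, and $\epsilon\downarrow0$. The letter $C$ denotes positive constants that may change from line to line.

Subtract the known effect of the controls from the observer's Kalman estimate, and keep the unstable component. It obeys
$$z_t=Az_{t-1}+\xi_t\in\mathbb R^d .$$
The innovations $\xi_t$ are Gaussian and independent of the past, with covariances between two positive multiples of the identity. Let $D(\epsilon)$ be the least long-run mean-square error in predicting $z_t$ from $b_1,\dots,b_{t-1}$, given output feedback and shared randomness.

**Lemma 1.** $D/C\le\bar J\le C(1+D)$.

*Proof.* The contribution of the controls to $x_t$ is known to the controller at time $t-1$. The Kalman error is independent of the measurements. Hence $C\,\mathbb E|x_t|^2$ dominates the prediction error of $z_t$.

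Conversely, apply a stabilizing gain to the controller's estimate, estimating the uncontrolled stable component by zero. Replace the fractional part of one control coordinate by a Borel encoding of $b_t$. This bounded perturbation provides feedback. The digits of one initial output, with the observer silent, provide shared randomness. ∎

From now on the letters $x,y,u,v,w$ are reused.

## III. Low-Delay Joint Source–Channel Coding

### A. Resolving a Single Bit

**Lemma 2.** Let $0<\gamma<1/\rho_1$. There are a constant $C$ and a symmetric concave function $\psi(q)\asymp\min(q,1-q)$ with the following property. Let $b=a+\mathbf n$, where $\mathbf n$ is standard Gaussian and independent of the pair formed by the vector $a$ and an event $E$. Let $\mathsf d$ be the relative entropy of the law of $b$ from $\mathbb P^\circ$. Then
$$\mathbb E\,\psi\big(\mathbb P(E\mid b)\big)\ge\gamma\,\psi\big(\mathbb P(E)\big)-C\mathsf d .\tag{1}$$

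*Proof.* Write $p=\mathbb P(E)$ and $q=\mathbb P(E\mid b)$. Let $\phi,\Phi$ be the standard normal density and distribution function. Put $I=\phi\circ\Phi^{-1}$, so that $I''=-1/I$.

Choose $\theta$ with $\gamma':=\rho_1^{-1-\theta^{-2}}>\gamma$, and let $q_*=\Phi(-\theta)$. Define $\psi=I-I(q_*)+\theta q_*$ on $[q_*,1-q_*]$, and $\psi(q)=\theta\min(q,1-q)$ elsewhere. This function is concave and has a Lipschitz derivative. The bound $q_*\ge\phi(\theta)\theta/(1+\theta^2)$ gives
$$-\psi''I^2\le(1+\theta^{-2})\psi .$$

*Gaussian input.* Suppose $a\sim N(0,\mathrm{diag}(p_i))$. Observe $Y_t=ta+\mathbf W_t$ for $0\le t\le1$, with $\mathbf W$ a Brownian motion. The martingale $q_t=\mathbb P(E\mid Y_t)$ has quadratic variation rate $|\mathrm{Cov}(1_E,a\mid Y_t)|^2$.

Given $Y_t$, the vector $a$ is Gaussian with covariance at most $p_1/(1+tp_1)$ times the identity. Among events of given probability, half-spaces maximize the covariance with a linear function. So the rate is at most $I(q_t)^2p_1/(1+tp_1)$. Itô's formula and Gronwall's inequality give $\mathbb E\psi(q)\ge\gamma'\psi(p)$.

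*Moderate $p$.* Fix $\bar p>0$. If $\mathsf d\to0$ along a sequence, characteristic functions show that $a$ converges in law to that Gaussian. Along a subsequence $(1_E,a)$ converges in law, so the joint densities of $(1_E,b)$ converge pointwise. By Fatou's lemma, $\mathbb E\psi(q)\ge\gamma\psi(p)$ whenever $p\in[\bar p,1-\bar p]$ and $\mathsf d$ is small enough.

*Small $p$.* Let $G=\{b:q>q_*\}$, so that $\mathbb P(b\in G)\le p/q_*$. It suffices to show
$$\mathbb P(E,\ b\in G)\le(1-\gamma)p+C\mathsf d .\tag{2}$$
Choose $r$ with $\mathbb P(|\mathbf n|>r)\le(1-\gamma)/2$. The map $Tb=b+b/|b|$ is injective, has Jacobian at least one, and moves points by one. Comparing noise densities gives
$$\mathbb P(E,\ b\in G)\le\tfrac12(1-\gamma)p+e^{r+1}\mathbb P(b\in TG).$$

Fix $r'\ge1$. For small $\mathsf d$ the laws of $a$ put mass $1/2$ on a fixed ball, so the density of $b$ is bounded below on $\{|b|\le r'\}$. Thus $G$ avoids this set when $p$ is small. Consequently
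$$\mathbb P^\circ(TG)\le2^{K_C}e^{-r'/\rho_1^2}\,\mathbb P^\circ(G).$$
Relative entropy dominates squared Hellinger distance. Hence $\mathbb P\le2\mathbb P^\circ+2\mathsf d$ and $\mathbb P^\circ\le2\mathbb P+2\mathsf d$ on every set of outputs. Taking $r'$ large proves (2).

The case of $p$ near one is symmetric. When $\mathsf d$ is not small, (1) holds by enlarging $C$. ∎

### B. A List Code

We now build a code that resolves ambiguities at nearly the rate that Lemma 2 permits. Split $\mathbb R^d$ into real invariant *blocks* $V_\lambda$, one for each distinct log-modulus $\lambda$. On $V_\lambda$,
$$\|A^{\pm j}\|\le C(1+j)^de^{\pm\lambda j}.$$

**Parameters.** Fix a small $\delta>0$ and let $n\to\infty$. Put
$$s=\lceil4/\delta^2\rceil,\quad k=2s+3,\quad R=\log^3n,\quad m=\lceil\delta'\log n\rceil,\quad M=e^{cm},$$
$$N=M^{\delta^2},\quad\tau=N^{-1/k^3},\quad\Lambda=\tau^{-k-2},\quad X=M^{30k},\quad L=X^{11(k+3)}.$$
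The remaining constants are chosen in this order:

1. an integer $j_0$ with $e^{c_1\delta mj_0/2}\ge ML^{2d+1}$;
2. $\delta'>0$ so small that $M^{j_0+4}L\le n^\delta$;
3. an integer $J$ with $nM^2\Lambda^{-J}\le X^{-5}$;
4. a sufficiently large integer $\ell$.

We write $a\lesssim b$ for $a\le C(\log n)^Cb$, where $C$ may depend on these choices. Constants in $O(\delta)$ and $O(\delta^2)$ depend only on the plant and the channel.

**State.** The code runs for $\lceil n/m\rceil$ *cycles* of $m$ samples. For each block, both ends maintain:

- a Lipschitz map $f:V_\lambda\to\mathbb R^k$;
- a centered ball $\mathcal B\subset\mathbb R^k$;
- a multiple $\mathfrak m$ of Lebesgue measure on $V_\lambda$.

The argument of $f$ is a candidate state at the start of the cycle. The *list* is $\mathcal L=f^{-1}(\mathrm{int}\,\mathcal B)$, and $\mu$ is the image of $\mathfrak m|_{\mathcal L}$ under $f$. At the end of a cycle, $f$ and $\mathfrak m$ are carried forward by $A^m$.

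**Channel uses.** To send coordinate $j$ on subchannel $i$, the transmitter inputs $\sqrt{P_i}\,f_j$. On output $b$, both ends set
$$f_j\leftarrow\rho_i(f_j-\zeta),\qquad\zeta=\sqrt{p_i}\,b/\rho_i^2,\qquad\mathfrak m\leftarrow\rho_i\mathfrak m .\tag{3}$$
This rule maps Lebesgue measure on $\mathbb R^k$, denoted Leb, to itself.

A *round* consists of $k$ samples in which each coordinate of one block passes once through each active subchannel. Its effect is $f\leftarrow e^c(f-\bar\zeta)$. Under $\mathbb P^\circ$, the shift $\bar\zeta$ is $N(0,(1-e^{-2c})I)$.

An *update* is a round, or a single sample outside the rounds. After a round, the radius of $\mathcal B$ is reset to $R$. After any other update it decreases by $2K\log n$.

Each block starts each cycle with at least $\ell$ rounds. The outputs are *good* if every $|\zeta|\le\log n$ and if, in each block and cycle, at least half of the first $\ell-1$ rounds have $|\bar\zeta|\ge\tau$. For large $\ell$, this has $\mathbb P^\circ$-probability $1-o(1)$. The code is defined only while the outputs are good.

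The radius then stays above $R-O(\log^2n)$. Put $w(z)=\min\{1,\mathrm{dist}(z,\mathcal B^c)\}$. Then
$$\text{each update pulls the new ball back into the old set }\{w=1\}.\tag{4}$$

**Rearrangements.** Between samples we may change $f$ without changing $|f|$. Before each nonlinear rearrangement, and at the end of each cycle, we project the values of $f$ onto $\mathcal B$. By (4), the lists are nested.

**Proposition 1.** The rearrangements and the schedule can be chosen so that the following hold for large $n$.

(a) Always $\mathrm{Lip}f\le n^\delta$. Initially $\mathfrak m$ is Lebesgue measure, and $\mathcal L$ is a centered ball of radius $\lesssim1$.

(b) At the end, $\int e^{-|z|^2/2}d\mu\ge1$ in every block.

(c) With $\mathbb P^\circ$-probability $1-o(1)$, the outputs are good and $\sum(\mathrm{diam}\,\mathcal L)^2\le\Delta^2$. The sum is over blocks and cycle starts, and
$$n\le\Delta\le n^{\max\{1,\lambda_1/c_1\}+O(\delta)}.$$

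The rest of this section proves the proposition.

### C. Three Tools

Let $\mathcal A$ denote averaging over rotations of $\mathbb R^k$. Let $\varsigma_r$ be the uniform probability measure on the centered sphere of radius $r$.

For a signed measure $\sigma$, let $\|\sigma\|$ be the supremum of $\int\varphi\,d\sigma$ over 1-Lipschitz functions that vanish outside $\mathcal B$. The updates of one cycle multiply this norm by at most $M^2$. By (4), if $\|\mathcal A\mu-\mathrm{Leb}\|\le1$ before an update, the mass of $\mu$ after it is at most $H:=CR^k$.

Points will also carry labels $y(x)\in[0,H]^2$. We write $\tilde\mu$ for the image of $\mathfrak m|_{\mathcal L}$ under $(y,f)$. Its norm uses test functions that are Lipschitz in both variables.

**Lemma 3 (Mixing).** Suppose $\mu$ has mass at most $H$ and $\mathfrak m$ has density at most $CM$. There is a $CL$-Lipschitz unit vector field $U$ such that replacing $f$ by $|f|U$ gives a labelled measure within distance $\lesssim X^{-5}$ of $\mathcal A\tilde\mu$.

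*Proof.* Attach to each integer point $a$ an independent Haar rotation $\exp(S_a)$, with $S_a$ skew-symmetric and $\|S_a\|\le\pi$. Let $\chi$ be a compactly supported Lipschitz function equal to one on the unit cube. Put
$$U(x)=\prod_a\exp\big(\chi(Lx-a)S_a\big)\,e_1,$$
with the factors in a fixed order. At each $x$ one factor is Haar, so $U(x)$ is uniform. Values at points more than $C/L$ apart are independent.

Partition $[0,H]^2\times\mathcal B$ into $\lesssim X^{5(k+2)}$ cells of diameter $X^{-5}$. The mass of each cell has the desired mean and variance $\lesssim M/L$. The expected distance is therefore
$$\lesssim X^{-5}+X^{5(k+2)}\sqrt{M/L}\lesssim X^{-5}.$$
Fix a realization that attains this bound. ∎

Errors of this size would accumulate over $n$ samples. The next lemma removes them on polynomials.

**Lemma 4 (Correction).** Suppose $\mu$ has mass at most $H$, $\|\mu-\mathrm{Leb}\|\le X^{-1}$, and $\|\mu-\mathcal A\mu\|\le\eta\le X^{-1}$. There is a radius-preserving, 2-Lipschitz map $\Xi$ of $\mathcal B$ that moves points by at most $X^{1/2}\eta$ and satisfies
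$$\int w\,(p\circ\Xi)\,d\mu=\int wp\,d\mathcal A\mu$$
for every polynomial $p$ of degree at most $M^2$.

*Proof.* It suffices to treat the space $\mathcal V$ of such polynomials with $\mathcal Ap=0$. For $q\in\mathcal V$, let $\Xi_q^t$ be the flow of the field $|z|^2\nabla q-(z\cdot\nabla q)z$, which is tangent to spheres. Along this flow, $q$ increases at the rate
$$\Gamma_q=|z|^2|\nabla q|^2-(z\cdot\nabla q)^2 .$$

Suppose $\sup_{\mathcal B}|q|=\varrho:=M^{4k+9}\eta$. Markov's inequality on a ball [15] bounds the gradient by the supremum times the squared degree, divided by the radius. Thus $|\nabla q|\le M^4\varrho$ and $\|\nabla^2q\|\le M^8\varrho$. In particular $|q|\ge\varrho/2$ within distance $M^{-4}/2$ of a maximizer. The Poincaré inequality on spheres gives
$$\int w\Gamma_q\,dz\ge\int wq^2\,dz\gtrsim\varrho^2M^{-4k-4}.$$

Now
$$\int w\,(q\circ\Xi_q^1)\,d\mu=\int wq\,d\mu+\int_0^1\!\!\int w\,(\Gamma_q\circ\Xi_q^t)\,d\mu\,dt .$$
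This differs from $\int w\Gamma_q\,dz$ by $\lesssim M^4\varrho\eta+M^{12}\varrho^2(X^{-1}+M^4\varrho)$. It is therefore positive.

Consider the continuous map that sends $q$ to the functional $p\mapsto\int w\,(p\circ\Xi_q^1)\,d\mu$. It points outward on the boundary of the convex body $\{\sup|q|\le\varrho\}$, so by Brouwer's theorem it vanishes inside. The field at that zero has size $\lesssim M^4\varrho$ and Lipschitz constant $o(1)$. Take its time-one flow. ∎

Every nonlinear rearrangement below is followed by this correction. All choices are made by a fixed measurable selection known to both ends.

**Lemma 5 (Smoothing).** Let $\Omega$ be a convolution of $\ell$ measures $\varsigma_r$ with radii $\lesssim1$, at least $(\ell-1)/2$ of which are $\gtrsim\tau$. If $\ell$ is large enough, then $\Omega$ has a density with
$$\Omega\lesssim\Lambda,\qquad|\nabla^j\Omega|\lesssim\Lambda^j(\Omega+X^{-5})\quad(j\le J).$$

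*Proof.* The Fourier transform of $\varsigma_r$ is $O((1+r|\xi|)^{-1})$. So a convolution $h$ of $k+2$ of the large spheres has $h\lesssim\tau^{-k}$ and $|\nabla h|\lesssim\tau^{-k-1}$.

Split $h$ into $h^\flat=\min(h,\tau)$ and $h^\sharp=(h-\tau)_+$. Then $\|h^\flat\|_1\lesssim\tau$ and $|\nabla h^\sharp|\lesssim\Lambda h$. For $\Omega'=h_1*\dots*h_i$, write
$$\Omega'=h_1^\flat*\dots*h_i^\flat+\sum_{a\le i}h_1^\flat*\dots*h_{a-1}^\flat*h_a^\sharp*h_{a+1}*\dots*h_i .$$
Differentiating $h_1^\flat$ in the first term and $h_a^\sharp$ in the others gives $|\nabla\Omega'|\lesssim\Lambda(\Omega'+\tau^i)$.

Choose $i$ with $\tau^i\le X^{-5}$. For large $\ell$, $\Omega$ contains $J$ such factors $\Omega'$, each supported on a set of volume $\lesssim1$. Place one derivative on each of $j$ of them. ∎

### D. One Cycle

Coordinates 2 and 3 form the *plane*. The next $s$ are the *tube coordinates* $z_{\mathsf T}$, and the last $s$ are *filler coordinates*.

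**Schedule.** A block is *pending* if $\mathrm{diam}\,\mathcal L>e^{\lambda m(j_0+1)}$ at the start of the cycle. The pending block with the largest $\lambda$, if there is one, is *served*. Put
$$r_\lambda=\min\{c_1,\lambda\}-(d+1)c_1\delta .$$

First, each block in turn performs Steps 1 and 2 below, which take $O(\delta^2)m$ samples. Then each block in turn performs Step 3, with $m_\lambda$ consecutive uses of subchannel 1, called *probes*. Here $m_\lambda=\lceil\delta m\rceil$, increased by $\lceil r_\lambda m/c_1\rceil$ for the served block. All of this fits within the cycle.

The remaining uses of active subchannels carry filler coordinates, taken cyclically within each block. Steps 1–3 give a block a total capacity below $(\lambda-c_1\delta/2)m$. Since $\sum c_i=\sum\lambda_j$, the filler can be allotted so that each block's cumulative capacity is $t\lambda\dim V_\lambda+O(1)$ at every cycle boundary $t$. The density of $\mathfrak m$ is then of order one at cycle starts, and at most $CM$ throughout.

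**Induction hypothesis.** At each cycle start,
$$\|\mathcal A\mu-\mathrm{Leb}\|\le X^{-2},\qquad\mathrm{Lip}f\le L .\tag{5}$$
Initially $\mathcal B$ has radius $R$. We take $f(x)$ to be $e_1$ times $C|x|^{\dim V_\lambda/k}$, clipped to $[X^{-5},R]$, with $C$ chosen to match the volumes of balls. Then $\mathrm{Lip}f\le L$ and $\|\mathcal A\mu-\mathrm{Leb}\|\le X^{-6}$.

**Step 1: smoothing.** Draw a shared uniform unit vector $e\in V_\lambda$. Give $x$ the label $y=(v,r_0)$. Here $r_0=|f(x)|$, and the *rank* $v$ is the mass of $\{x':\langle x',e\rangle\le\langle x,e\rangle\}$ under $w(f)\,d\mathfrak m$. Let $\pi$ be the image of this weighted measure under $y$. By (4), the weight equals one on all points that survive the next update. The $v$-marginal of $\pi$ is Lebesgue measure on an interval, and
$$\mathrm{Lip}\,v\le\int|\nabla(w\circ f)|\,d\mathfrak m\lesssim L .$$

Perform $\ell$ times a mix (Lemma 3) followed by a round. Repeat the last round until the total magnification $M_0$ exceeds $\Lambda^3$, and then mix once more. By (5), Lemma 4 applies after each mix with $\eta\lesssim X^{-5}$.

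Shifting a radial measure by $\bar\zeta$ and averaging over rotations convolves it with $\varsigma_{|\bar\zeta|}$. If every mix were exactly $\mathcal A$, the labelled measure would therefore become
$$\pi(dy)\,(\varsigma_{r_0}*\Omega)(z/M_0)\,dz,$$
with $\Omega$ as in Lemma 5. Let $G(|z|)$ be the density of its $z$-marginal. We claim that
$$|G-1|\lesssim X^{-5}\quad\text{on }\mathcal B.\tag{6}$$

By symmetry, $G(r)=\int\varphi\,d\mathcal A\mu$, where $\mu$ is taken at the cycle start and $\varphi=\varsigma_{r/M_0}*\Omega$. By (4), $\varphi$ is a probability density supported in $\{w=1\}$. Pull it back to time zero through all earlier updates and rigid rotations, applying $\mathcal A$ at each nonlinear rearrangement. It remains a probability density supported in $\{w=1\}$.

At each earlier cycle start, the pullback is a convolution with that cycle's $\Omega$. Hence all the pullbacks have $j$th derivatives $\lesssim(M\Lambda)^{j+1}$ for $j\le J$.

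Jackson's theorem [16] approximates a compactly supported $C^J$ function on the unit ball by a polynomial of degree $i$, with error at most $Ci^{-J}$ times its $C^J$ norm. After rescaling, each pullback is within $\lesssim M^2\Lambda^{-J}$ of a polynomial of degree at most $M^2$. By Lemma 4, replacing one corrected rearrangement by $\mathcal A$ changes the integral by $\lesssim M^2\Lambda^{-J}$. Summing over $\lesssim n$ rearrangements and adding the initial error proves (6).

Define $\kappa(y,r)$ as $(\varsigma_{r_0}*\Omega)(re_1/M_0)+X^{-5}$, divided by its $\pi$-integral. Then
$$\int\kappa\,d\pi=1,\qquad\|\tilde\mu-\kappa\,d\pi\,dz\|\le X^{-4}.\tag{7}$$
The function $\kappa$ is even in $r$. Relative derivative bounds pass to positive mixtures and to quotients, so Lemma 5 gives
$$\kappa\lesssim\Lambda,\qquad|\partial_{r_0}^i\partial_r^j\kappa|\lesssim\Lambda^{i-2j}\kappa\qquad(i\le1,\ i+j\le J).\tag{8}$$

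**Step 2: flattening.** The law of the label still depends on the radius. Sorting the labels now would separate them by curved surfaces, which the strongest subchannel alone cannot resolve at its full rate. We replace this dependence by a piecewise constant dependence on $z_1$.

Let $\kappa_j(y)$ be the Taylor coefficients of $\kappa$ at $r=0$. Then $\int\kappa_0\,d\pi=1$, and $\int\kappa_j\,d\pi=0$ for $j\ge1$.

Let $U$ be uniform on the unit sphere. For even $j$ with $2\le j<J$, let $\Pi_j$ be the even polynomial satisfying
$$\int_{-1/2}^{1/2}\Pi_j(t-u/N)\,du=t^j/\mathbb EU_1^j .$$
Put $\sigma_j(z)=\Pi_j([Nz_1]/N)$, where brackets denote the nearest integer. The hyperplanes on which $Nz_1$ is a half-integer are the *walls*. The *tube* is $\{|z_{\mathsf T}|\le N^{-1/2}\}$.

Let $\vartheta$ be the angle between $z$ and $e_1$, and let $\chi=\min\{1,N\sin\vartheta\}$. Define
$$q(y,z)=\kappa(y,|z|)+\sum_j\kappa_j(y)\big(\chi\sigma_j-\mathcal A[\chi\sigma_j]\big)(z).$$
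Then $\mathcal Aq=\kappa$ and $\int q\,d\pi=1$. By (8), $1/2\le q/\kappa\le2$ on $\mathcal B$. Outside the tube,
$$\Big|q-\kappa_0-\sum_j\kappa_j\sigma_j\Big|\lesssim M^{-2}\kappa_0 .\tag{9}$$

To prove (9), note that $\chi=1$ and $r=|z|\ge N^{-1/2}$ there. The function $\sigma_j-z_1^j/\mathbb EU_1^j$ is a polynomial in $z_1$ whose coefficients are bounded, $1/N$-periodic and of mean zero. The density of $U_1$ is proportional to $(1-u^2)^s$. Integrating by parts $s$ times gives
$$|\mathcal A\sigma_j-r^j|\lesssim(Nr)^{-s}\le M^{-2}.$$
The cutoff $\chi$ changes this average by $\lesssim N^{1-k}$. By (8), the Taylor remainder is $\lesssim\Lambda^{-2J}\kappa_0$. This proves (9).

We realize $q$ by moving each point along its meridian from $\vartheta$ to $\vartheta'$, where
$$\int_0^{\vartheta'}\frac q\kappa\,\sin^{k-2}t\,dt=\int_0^\vartheta\sin^{k-2}t\,dt .\tag{10}$$

This map has Lipschitz constant $\lesssim N$ in $(y,z)$. By symmetry it suffices to check $\vartheta\le\pi/2$. There $\vartheta'\asymp\vartheta$, so the map is $C$-Lipschitz on each sphere.

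As $r$ varies, a wall at angle $t$ moves at angular speed $(\cot t)/r$. Also $\chi\cot t\le N$, and $\sigma_j$ has total variation $\lesssim1$ on $[-R,R]$. With (8), the left side of (10) therefore has $r$-derivative $\lesssim(N/r)\sin^{k-2}\vartheta'$ and $r_0$-derivative $\lesssim\sin^{k-2}\vartheta'$. Its $\vartheta'$-derivative is at least $\frac12\sin^{k-2}\vartheta'$, which proves the Lipschitz bound.

Apply this map and then Lemma 4. By (7), until the sort in Step 3, $\tilde\mu$ stays within $X^{-3}$ of the measure $q\,d\pi\,dz$ carried along by the updates.

**Step 3: probing.** The walls, the tube and $q$ are carried along by the updates. Do the following until the $m_\lambda$ probes run out.

1. While $\mathcal B$ meets a wall, probe coordinate 1.
2. While $\mathcal B$ meets the tube, probe the tube coordinates cyclically.
3. *Sort:* set the polar angle of each point in the plane to $2\pi F(v,z)$, where $F(v,z)=\int_{v'\le v}q(y',z)\,\pi(dy')$. Apply Lemma 4.
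4. Let $o$ denote the current image of the plane's origin. While $|o|<4\rho_1R$, probe coordinates 2 and 3 alternately.
5. Thereafter, before each probe, rotate the plane to put $o$ on axis 3, and probe coordinate 2.

At the sort, the plane has not been transmitted since Step 2, so $q$ does not depend on its polar angle. For fixed $z$, $F$ is uniform under $q\,d\pi$. The sort therefore sends $q\,d\pi\,dz$ to Leb.

The ball avoids the walls and the tube at that time. The bounds of Step 2 then show that the sort has Lipschitz constant $\lesssim N^2$. Its correction moves points by at most $X^{-2}$. Whether or not the sort is reached, $\|\mu-\mathrm{Leb}\|\le X^{-2}$ at the end of the cycle.

It remains to check the Lipschitz bound in (5). Each filler coordinate is magnified by at most $M^{O(\delta^2)}$ in a cycle. The rounds and rearrangements contribute another factor $M^{O(\delta^2)}$, and the probes contribute $e^{c_1m_\lambda}$. Hence
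$$\mathrm{Lip}f\le e^{c_1m_\lambda}M^{O(\delta^2)}L$$
throughout the cycle. Since $c_1m_\lambda\le(\lambda-c_1\delta)m+O(1)$, composing with $A^{-m}$ restores $\mathrm{Lip}f\le L$.

This closes the induction (5), and proves parts (a) and (b) of Proposition 1.

### E. The Diameter of the List

Probabilities in this subsection are under $\mathbb P^\circ$. All events are intersected with the event that the outputs so far are good.

Call two sets a *distant pair* if their diameters are at most $1/M$ times their distance. The pair *survives* if both sets still meet the list.

**Lemma 6.** Given the past, a distant pair in $V_\lambda$ survives a cycle with probability $\lesssim N\rho_1^{-m_\lambda}$. For pairs in distinct blocks, these bounds multiply.

*Proof.* Except with probability $O(1/M)$, the direction $e$ separates the pair. Some rank $v^*$ then separates their labels.

We may generate the outputs of the probes by transmitting a fictitious standard Gaussian point $Z$, subject to (3) and to the rigid rotations. Indeed, each output has the reference law, and the updated point is again standard Gaussian and independent of the outputs. Outside an event of probability $o(1/M)$, the point stays in $\mathcal B$. Below, $Z$ denotes its position before the first probe.

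Let $j_1$ and $j_2$ count the probes in items 1 and 2, and let $j_3=m_\lambda-j_1-j_2$. The stopping rules give
$$\mathrm{dist}(Z_1,\text{walls})\lesssim\rho_1^{-j_1},\qquad|Z_{\mathsf T}|^s\lesssim\rho_1^{-j_2}.\tag{11}$$
For the second bound we discard the event $|Z_{\mathsf T}|\le2N^{-1/2}$, which has probability $O(M^{-2})$.

By (9), at the sort $F(v^*,\cdot)$ is within $\lesssim M^{-2}$ of a constant $F_0$. This constant depends on $Z$ only through the pair of walls that enclose $Z_1$. Let $\omega$ be the angular distance from the plane component $Z_{23}$ to $\{0,2\pi F_0\}$. We claim that survival implies
$$|Z_{23}|^2\,\omega\lesssim\rho_1^{-j_3}.\tag{12}$$

This is immediate if $j_3=0$, if $|Z_{23}|\le1/M$, or if item 4 never ends. Otherwise, let $u$ be the plane component of a survivor just after the corrected sort. The stopping rule of item 4 gives $|u|\asymp|Z_{23}|$, with an acute angle between the two.

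Item 5 keeps $|o|\lesssim1$, and each probe in the plane multiplies areas by $\rho_1$. Hence
$$|\det(u,Z_{23})|\le(|o|+R)^2\rho_1^{-j_3}\lesssim\rho_1^{-j_3}.$$
So every survivor lies within angle $\lesssim\rho_1^{-j_3}/|Z_{23}|^2$ of $Z_{23}$. Up to angular errors $\lesssim1/M$, the two sets of the pair occupy the sectors $[0,2\pi F_0]$ and $[2\pi F_0,2\pi]$. This proves (12).

The variables $Z_1$, $Z_{\mathsf T}$, $|Z_{23}|$ and $\arg Z_{23}$ are independent. For fixed $(j_1,j_2,j_3)$, the bounds (11) and (12) thus hold together with probability $\lesssim N\rho_1^{-m_\lambda}$. There are $O(m^2)$ triples.

Distinct blocks use independent directions and are probed in turn. Successive conditioning gives the product bound. ∎

For small $\delta$ and large $n$, the bound in Lemma 6 is at most $e^{-c_1\delta m/2}$. It gains a further factor $e^{-r_\lambda m}$ when the block is served.

Suppose a block is pending at cycle $u$. Then $u>j_0$, and the ancestors of its list at cycle $u-j_0$ form a set of diameter above 2. By (4) and (5), the $1/L$-neighborhood of that set lies in the earlier list. The set is therefore covered by $\lesssim L^d$ balls of radius $1/L$, which can be chosen at cycle $u-j_0$.

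Hence one of at most $L^{2d+1}$ pairs of these balls, at distance at least one, survives cycles $u-j_0,\dots,u-1$. Its images remain a distant pair, because these powers of $A$ on $V_\lambda$ have condition number $\lesssim1$.

Now suppose that $\mathrm{diam}\,\mathcal L>e^{\lambda m(j_0+j+2)}$ in block $\lambda$ at some cycle start, with $j$ bounded independently of $n$. By nesting, this block was pending in each of the preceding $j$ cycles. In each of them, some block $\lambda'\ge\lambda$ was served. Fix one of the boundedly many service patterns.

For each block, select its last served cycle $u$ in the pattern and mark the window $[u-j_0,u-1]$. Then select its last served cycle before that window, and continue. The windows of a block are disjoint, and some pair survives each of them.

Apply Lemma 6 cycle by cycle, with a union bound over the pairs. Each window contributes
$$L^{2d+1}e^{-c_1\delta mj_0/2}\le1/M\le e^{-r_\lambda m},$$
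which accounts for its selected cycle. Every other served cycle lies in a window of its block, and contributes a further factor $e^{-r_{\lambda'}m}\le e^{-r_\lambda m}$. The total probability is at most $Ce^{-r_\lambda mj}$.

Put
$$\beta=\min_\lambda r_\lambda/\lambda=\min\{1,c_1/\lambda_1\}-O(\delta),\qquad\Delta=n^{(1+2\delta)/\beta}.$$
We have shown that
$$\mathbb P^\circ(\mathrm{diam}\,\mathcal L>t)\le CM^{j_0+3}t^{-\beta}\le n^\delta t^{-\beta}\qquad(t\le\Delta).$$
Integration gives $\mathbb E^\circ\min\{1,(\mathrm{diam}\,\mathcal L)^2/\Delta^2\}\le2n^{-1-\delta}$. Summing over blocks and cycles proves part (c) of Proposition 1. ∎

## IV. Control via Low-Delay JSCC

The list code is designed for an undisturbed trajectory. We run it at the scale $S=n^{1/2+2\delta}$, where the disturbances are small, and restart it when it fails. In this section, $f$ and $\mathcal L$ denote products over the blocks.

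**Scheme 1.** Acquisition and main phases alternate.

*Acquisition.* Let $\Gamma$ run through the powers of two, from the first one above $SM\Delta$ down to 1. For each $\Gamma$, the observer divides the current prediction error by $\Gamma$ and sends its $d$ coordinates over $d$ uses of subchannel 1. The controller adds $\Gamma/g_1$ times the outputs to its estimate and propagates it by $A^d$.

*Main phase.* Reset the clock, and let $\hat z_0$ be the current prediction. Draw a shared dither $\Theta$, uniform on a ball of radius $\lesssim1$ that contains the 1-neighborhood of the initial list. Put
$$\tilde z_t=(z_t-A^t\hat z_0)/S+A^t\Theta .$$

**Observer/Transmitter:**

- Checks that $\tilde z_t\in\mathcal L$ at each cycle start, and that $|\xi_t|\le R$ at each $t\ge1$.
- While all checks have passed, runs the list code at the point $A^{-u}\tilde z_t$, where $u$ is the time since the cycle began. These samples are *regular*.
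- Otherwise sends the alarm $R/g_1$ on subchannel 1 until the phase ends.

**Controller/Receiver:**

- Estimates $\tilde z_t$ by choosing a point of $\mathcal L$ at each cycle start and propagating it by $A$.
- Ends the phase when the outputs cease to be good, when the sum in Proposition 1(c) exceeds $\Delta^2$, or when the last cycle is complete.
- Generates the control as in Lemma 1.

**Theorem 1 (Achievable).** For the system of Section II,
$$\bar J(\epsilon)\le\epsilon^{-2\max\{1,\lambda_1/c_1\}-o(1)}.$$

*Proof.* After each acquisition stage, the error is Gaussian, has second moment $O(\Gamma^2)$, and is independent of everything before that stage. Call a main phase and the following acquisition an *epoch*. All bounds below hold conditionally on the history up to the end of the previous main phase.

*Distortion.* The squared errors in regular samples sum to $\lesssim(SM\Delta)^2$. Each alarm ends the phase except with probability $o(1)$, whatever the source does. The number of alarms therefore has a geometric tail with ratio $o(1)$.

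The lists are nested. After $i$ alarms, the error is thus
$$\lesssim MC^i\Big(S\Delta+|z_0-\hat z_0|+\sum_{t\le2n}|\xi_t|\Big).$$
Since $\Delta\ge n$, the expected total squared error of an epoch is $\lesssim(SM\Delta)^2$. The alarms and the acquisition use expected energy $\lesssim1$.

*Energy.* Define the undisturbed trajectory
$$z_t^*=A^t\Big(\tilde z_0+S^{-1}\sum_{u\ge1}A^{-u}\xi_u1\{|\xi_u|\le R\}\Big).$$
It is independent of the channel noise of the phase. In regular samples, $|\tilde z_t-z_t^*|\lesssim1/S$.

In one regular use, let $Z$ be the relevant coordinate of $f$ on this trajectory, and let $Z+\eta$ be the coordinate actually sent. Proposition 1(a) gives $|\eta|\lesssim n^{-1/2-\delta}$. By (3), the new coordinate is
$$Z'=(Z-p_i\eta-\sqrt{p_i}\,\mathbf n)/\rho_i .$$
Average over the current noise, and use the water-filling identity $\rho_i^2=\nu g_i^2$. This gives
$$P_i(Z+\eta)^2=P_i+\nu\,(Z^2-\mathbb EZ'^2)+\nu p_i\eta^2 .$$

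The coefficient $\nu$ is the same on all active subchannels. Rearrangements preserve $|f|$, and projections do not increase it. The middle terms therefore telescope to at most $\nu dR^2$. So the expected energy of an epoch exceeds $P^*$ times its expected length by $\lesssim1$.

*Completion.* Condition on a source path with $|z_0-\hat z_0|\le R$ and $|\xi_t|\le R$ for $1\le t\le2n$. Such paths have probability $1-o(1)$. Because of the dither, $z_0^*$ has density $\gtrsim1$ on the initial list.

First suppose that regular uses send $Z$ in place of $Z+\eta$. One use then has likelihood ratio $\rho_ie^{(Z^2-Z'^2)/2}$ relative to $\mathbb P^\circ$.

Let $E$ be the event that the conclusion of Proposition 1(c) holds and $z^*$ lies in the final list. On $E$, by (4), all checks pass and no projection affects $z^*$. The likelihood ratios telescope. Integrating over $z_0^*$ and using Proposition 1(b) gives
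$$\mathbb P(E)\gtrsim\mathbb E^\circ\Big[1_{\text{(c)}}\prod_{\text{blocks}}\int e^{-|z|^2/2}d\mu\Big]\gtrsim1 .$$

Restoring $\eta$ changes the output law by relative entropy $\lesssim n\cdot n^{-1-2\delta}$. By Pinsker's inequality, the actual main phase also runs to completion with probability $\gtrsim1$.

*Averaging.* A completed phase lasts at least $n$ samples. The expected number of epochs begun by time $T$ is therefore $\lesssim T/n+1$. Summing the conditional bounds shows that the power exceeds $P^*$ by $\lesssim1/n$, and that the distortion is
$$\lesssim(SM\Delta)^2/n\le n^{2\max\{1,\lambda_1/c_1\}+O(\delta)}.$$
Take $n=\lceil\epsilon^{-1-\delta}\rceil$, apply Lemma 1, and let $\delta\downarrow0$. ∎

**Theorem 2 (Lower bound).** For the system of Section II, $\bar J(\epsilon)\ge1/(C\epsilon)$. If $\lambda_1>c_1$, then
$$\bar J(\epsilon)\ge\epsilon^{-2\lambda_1/c_1+o(1)}.$$

*Proof.* Consider any code with finite distortion $D$. Let $\mathcal F_t$ contain the outputs through time $t$ and the shared randomness. A bar denotes expectation followed by averaging over $t\le T$. We omit terms that vanish as $T\to\infty$.

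Put $\alpha=e^{\lambda_1}$. Choose a left eigenvector $l$ with $lA=\alpha e^{\mathrm i\omega}l$, and set $s_t=\mathrm{Re}(e^{-\mathrm i\omega t}lz_t)$. We take $l$ real if the eigenvalue is real. Then
$$s_t=\alpha s_{t-1}+\xi_t',$$
where the variance $\sigma_t^2$ of $\xi_t'$ is bounded below.

Let $V_t$ and $W_t$ be the variance and the interquartile range of $s_t$ given $\mathcal F_{t-1}$. Then $\overline V\le CD$ and $W_t^2\le CV_t$.

*The information budget.* Let $\mathsf d_t$ be the relative entropy from $\mathbb P^\circ$ of the law of $b_t$ given $\mathcal F_{t-1}$. Since $g_i^2/\rho_i^2\le1/\nu$, with equality on active subchannels,
$$I(z_t;b_t\mid\mathcal F_{t-1})\le c+\frac{\mathbb E|a_t|^2-P^*}{2\nu}-\mathbb E\mathsf d_t .$$
Since $\log|\det A|=c$,
$$h(z_t\mid\mathcal F_t)-h(z_{t-1}\mid\mathcal F_{t-1})=c+I(\xi_t;z_t\mid\mathcal F_{t-1})-I(z_t;b_t\mid\mathcal F_{t-1}).$$

Given $\mathcal F_{t-1}$, clip $s_t$ to its interquartile interval. The result has variance at most $W_t^2/4$. By Gaussian integration by parts, its covariance with $\xi_t'$ is $\sigma_t^2/2$. Mutual information with a Gaussian variable is at least half the squared correlation. Hence
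$$I(\xi_t;z_t\mid\mathcal F_{t-1})\ge\tfrac12\sigma_t^2\,\mathbb EW_t^{-2}.$$

Finite distortion gives $h(z_T\mid\mathcal F_T)\le O(\log T)$. Summing over $t$ yields
$$\overline{\mathsf d}+\overline{W^{-2}}\le C\epsilon .\tag{13}$$
Jensen's inequality now gives $D\ge1/(C\epsilon)$.

Assume from here on that $\lambda_1>c_1$. Fix $\gamma\in(1/\alpha,1/\rho_1)$, take $\psi$ from Lemma 2, and define
$$\Psi_t=\int\psi\big(\mathbb P(s_t\le\theta\mid\mathcal F_{t-1})\big)\,d\theta .$$

*An upper bound on $\overline\Psi$.* By Chebyshev's inequality, the integrand is at most $CV_t/u^2$ at distance $u$ from the conditional mean. In particular $\Psi_t\le C\sqrt{V_t}$.

Apply Lemma 2 to each event $\{s_t\le\theta\}$, and also use $\psi\ge0$. The integrated loss is at most
$$C\int\min\{V_t/u^2,\mathsf d_t\}\,du\le C\sqrt{V_t\mathsf d_t}.$$
Multiplying $s_t$ by $\alpha$ multiplies the integral by $\alpha$. By concavity, adding independent noise cannot decrease it. Thus
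$$\mathbb E\Psi_{t+1}\ge\alpha\gamma\,\mathbb E\Psi_t-C\,\mathbb E\sqrt{V_t\mathsf d_t}.$$
We have $\alpha\gamma>1$ and $\mathbb E\Psi_{T+1}=O(\sqrt T)$. Averaging and using (13) gives
$$\overline\Psi\le C\sqrt{D\epsilon}.\tag{14}$$

*A lower bound on $\overline\Psi$.* Fix $j$. Given $\mathcal F_{t-1}$, the variable $s_{t+j}$ is $\alpha^js_t$ plus independent symmetric noise. So $\mathbb P(s_{t+j}\le\theta\mid\mathcal F_{t-1})$ lies in $[1/8,7/8]$ on an interval of $\theta$ of length $\alpha^jW_t$.

Applying Lemma 2 successively $j$ times to these events gives
$$\mathbb E[\Psi_{t+j}\mid\mathcal F_{t-1}]\ge\alpha^jW_t\big(\gamma^j\psi(1/8)-e_t\big)_+,\qquad e_t=C\sum_{i<j}\gamma^{j-1-i}\,\mathbb E[\mathsf d_{t+i}\mid\mathcal F_{t-1}].$$

By (13) and Markov's inequality, there is a constant $C_1$, independent of $j$, such that
$$e_t\le C_1\epsilon\quad\text{and}\quad W_t^{-2}\le C_1\epsilon$$
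hold together with time-averaged probability at least $1/2$. Take the largest $j$ with $\gamma^j\psi(1/8)\ge2C_1\epsilon$. Then $\overline\Psi\ge\alpha^j\sqrt\epsilon/C$.

Comparison with (14) gives
$$D\ge\alpha^{2j}/C\ge\epsilon^{-2\lambda_1/\log(1/\gamma)}/C .$$
Let $\gamma\uparrow e^{-c_1}$ and apply Lemma 1. ∎

### A. Source–Channel Match

Majorization is known to govern stabilizability by linear codes [8]. For comparison, we record the resulting order of the cost. Set $c_i=0$ for $i>K$.

**Proposition 2.** If $K\le d$ and $\sum_{i\le j}\lambda_i<\sum_{i\le j}c_i$ for all $1\le j<d$, then $\bar J(\epsilon)=\Theta(1/\epsilon)$.

*Proof.* Choose an inner product in which the log singular values of $A$ satisfy the same strict inequalities. Start from $\Sigma_0=I$. Obtain $\Sigma_t^+$ by dividing the $i$th largest eigenvalue of $\Sigma_t$ by $\rho_i^2$, and put $\Sigma_{t+1}=A\Sigma_t^+A^\top$. The determinant remains one.

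Let $\theta_j$ be half the logarithm of the product of the $j$ largest eigenvalues. It changes by at most a constant $B$ per step. We claim that always $\theta_j\le(B+c_1)j(d-j)$.

If $\theta_j$ is within $B$ of this bound, the induction hypothesis gives $2\theta_j-\theta_{j-1}-\theta_{j+1}\ge2c_1$. The division then leaves the top $j$ eigenvalues on top. By strict majorization, $\theta_j$ decreases in that step. This proves the claim, so $\Sigma_t$ is bounded above and below.

Send the $i$th principal component of the error on subchannel $i$. Use the scalings and Kalman gains for power $P_i$ and covariance $S^2\Sigma_t$. The error's transition matrix over $j$ steps is $\Sigma_{t+j}(A^{-\top})^j\Sigma_t^{-1}$, which decays exponentially. The disturbances therefore add only a bounded matrix to the covariance.

The power is at most $P^*+O(S^{-2})$ and the distortion is $O(S^2)$. Take $S^2=C/\epsilon$. Theorem 2 gives the lower bound. ∎

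### B. Source–Channel Mismatch

The two theorems meet whenever the fastest mode outruns the strongest subchannel.

**Corollary 1.** For the system of Section II with $\lambda_1>c_1$,
$$\lim_{\epsilon\downarrow0}\frac{\log\bar J(\epsilon)}{\log(1/\epsilon)}=\frac{2\lambda_1}{c_1}.$$

For the equal-gain channel of [1], $c_1=\sum_j\lambda_j/K_C$, and Proposition 2 applies whenever $\lambda_1<c_1$.

**Corollary 2.** Suppose the gains are equal, and put $\Upsilon=K_C\lambda_1/\sum_j\lambda_j$. Then
$$\bar J(\epsilon)=\begin{cases}\Theta(\epsilon^{-1}),&\Upsilon<1,\\ \epsilon^{-2\Upsilon+o(1)},&\Upsilon>1.\end{cases}$$

**Remark 1.** For a scalar plant, every choice of gains is covered. The exponent is 1 if water-filling at the threshold uses one subchannel, and $2\sum_ic_i/c_1$ otherwise. It jumps above 2 as soon as a second subchannel becomes active, however little capacity that subchannel carries.

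## V. Discussion and Future Research

The gap between the bounds of [1] narrows from both sides. Under the long-run power constraint, every power above the capacity threshold stabilizes the plant. When $\lambda_1>c_1$, however, the rate–distortion bound understates the cost by a power of $\epsilon$, and Corollary 1 identifies that power. Equivalently, a large cost budget $\bar J$ requires excess power $\bar J^{-c_1/(2\lambda_1)+o(1)}$.

When $\lambda_1\le c_1$ and Proposition 2 does not apply, our bounds place the exponent only between 1 and 2. This includes the boundary case $\Upsilon=1$ for vector plants. We have not determined the subpolynomial factors or treated modes on the unit circle.

The construction relies on exact knowledge of the controls and on rare high-power alarms. Its constants are far too large for practice. The converse also applies under per-sample or peak power constraints, and to observers that know less. The optimal exponents under those restrictions are not determined here.
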